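# Shift-LoRA: Low-Rank Updates at the Full-Rank Rate for Non-Smooth Convex Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Chained low-rank adaptation trains an $n\times n$ weight matrix through updates of rank $r$, with one gradient evaluation per update. The guarantees of RAC-LoRA and Bernoulli-LoRA are slower than their full-rank counterparts by a factor $n/r$. We show that for non-smooth convex losses this factor can be removed from the leading term. Our method, Shift-LoRA, reaches accuracy $\varepsilon$ with

$$\mathcal O\Big(\varepsilon^{-2}+\frac nr\,\varepsilon^{-5/3}\log\frac1\varepsilon\Big)$$

rank-$r$ updates and stochastic subgradients. The previous bound was $\mathcal O(\frac nr\varepsilon^{-2})$. At high accuracy, even rank-one updates therefore attain the minimax rate of unrestricted stochastic optimization, up to an absolute constant. We also prove high-dimensional lower bounds for all randomized chains. For Lipschitz losses, an additive term $\frac nr\varepsilon^{-1}$ is necessary. For smooth convex losses, the optimal chain length is $\Theta(\frac nr\varepsilon^{-1/2})$, so there the factor $n/r$ is unavoidable.

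## 1 Introduction

Parameter-efficient fine-tuning adapts a pre-trained model while restricting how its weights may change. In Low-Rank Adaptation (LoRA; Hu et al., 2021), the change is a product $BA$ of rank at most $r$. A single product cannot reach a general solution, so Chain of LoRA (Xia et al., 2024) repeatedly merges the product into the weights and starts a new one:

$$W^T=W^0+\sum_{t=0}^{T-1}B^tA^t .$$

We call each summand a *link*.

Malinovsky et al. (2024) obtained a provably convergent chain, RAC-LoRA, by drawing one factor of each link at random. In Bernoulli-LoRA, Sokolov et al. (2025) let a coin decide which factor is drawn. They also cover variance reduction, compressed communication and non-smooth convex losses. Their rates depend on the smallest eigenvalue of an expected rank-$r$ projection, which is at most $r/n$ for square matrices.

For non-smooth convex losses, the resulting chain is $n/r$ times longer than a run of the subgradient method. The same length results from splitting each full subgradient step into $n/r$ links and discarding the intermediate subgradients. We ask whether those intermediate subgradients can be put to use.

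## 2 Problem Statement

We consider

$$\min_{W\in\mathbb R^{m\times n}}f(W),$$

starting from pre-trained weights $W^0$. The loss $f$ is convex, and an oracle returns a stochastic subgradient $g(W)$ at the current weights. Exact subgradients, finite sums and expectations are all included.

**Definition 1 (Rank-$r$ chain).** Let $1\le r\le\min\{m,n\}$. A rank-$r$ chain of length $T$ generates

$$W^{t+1}=W^t+B^tA^t,\qquad B^t\in\mathbb R^{m\times r},\quad A^t\in\mathbb R^{r\times n},$$

and outputs $W^T$. The factors may depend on internal randomness and on $g(W^0),\dots,g(W^t)$.

Thus $T$ counts both links and oracle calls. The oracle is evaluated only at weights that the chain actually reaches. A change of rank at most $q$ can be carried out in $\lceil q/r\rceil$ links. Full-size optimizer state is allowed, as in the MVR and PAGE variants of Bernoulli-LoRA.

## 3 Motivation

Write $\kappa=L_0R/\varepsilon$, where $L_0$ bounds the subgradients and $R$ bounds the distance to a minimizer. Let $m=n$.

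Bernoulli-LoRA-GD has the guarantee $T=\mathcal O(\frac nr\kappa^2)$. Error feedback gives the same bound: EF21-P with best rank-$r$ approximation is a chain with full-size state, and its guarantee is also $\mathcal O(\frac nr\kappa^2)$ (Sokolov and Richtárik, 2024). Recent analyses that train both LoRA factors, such as Wang et al. (2026), concern smooth losses.

When subgradients are compressed before the optimizer sees them, Islamov et al. (2025) prove that the compression factor must multiply $\kappa^2$. Their upper bound has a second multiplicative factor for compression of the model updates, and they ask whether its dependence on compression can be improved. A rank constraint on the links is a restriction of this second kind.

The obstacle is that a low-rank update only approximates the intended step. For a non-smooth loss, an arbitrarily small error in the weights can change the subgradient completely. Randomized smoothing (Duchi et al., 2012) would reduce this sensitivity, but each fresh Gaussian perturbation has full rank and itself costs $n/r$ links.

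## 4 Contributions

- **The full-rank rate with low-rank updates.** Shift-LoRA needs $\mathcal O(\kappa^2+N\kappa^{5/3}\log(e\kappa))$ links, where $N=\sqrt{mn}/r$ (Theorem 1). This holds for every dimension and rank, with no structural assumption on the subgradients or the minimizer. To our knowledge, it is the first guarantee for such chains whose leading term is independent of $N$.

- **Lower bounds for all randomized chains.** In high dimension, every chain needs $\Omega(N\kappa)$ links on Lipschitz convex losses. It needs $\Omega(N\sqrt{LR^2/\varepsilon})$ links on $L$-smooth convex quadratics, which is tight (Theorem 2). Both bounds allow exact full gradients and arbitrary adaptive factors.

- **Two tools for the upper bound.** The accumulated sketching error affects a proximal computation only through an averaged Hessian trace of the Moreau envelope (Lemmas 3 and 5). A few Gaussian shifts, drawn once and then fixed, make this quantity small uniformly over a ball (Lemma 5).

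**Table 1.** Chain length for accuracy $\varepsilon$ when $m=n$ and $N=n/r$, up to absolute constants.

| Convex loss | Method or bound | Chain length |
|---|---|---|
| Lipschitz | Bernoulli-LoRA-GD (Sokolov et al., 2025) | $N\kappa^2$ |
| Lipschitz | EF21-P (Sokolov and Richtárik, 2024) | $N\kappa^2$ |
| Lipschitz | **Shift-LoRA (Theorem 1)** | $\kappa^2+N\kappa^{5/3}\log(e\kappa)$ |
| Lipschitz | **Lower bound (Theorem 2; the first term is classical)** | $\kappa^2+N\kappa$ |
| Smooth | Nesterov (1983), each step split into links | $N\sqrt{LR^2/\varepsilon}$ |
| Smooth | **Lower bound (Theorem 2)** | $N\sqrt{LR^2/\varepsilon}$ |

## 5 Notation

We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_{\rm op}$ for the operator norm and $\langle\cdot,\cdot\rangle$ for the trace inner product. Lower-case letters may also denote matrices. We set $d=mn$ and $N=\sqrt d/r\ge1$. The matrix $\Gamma\in\mathbb R^{m\times n}$ has independent standard Gaussian entries. The Frobenius unit ball is $\mathcal B$, and $\Pi_{\mathcal B}$ is the projection onto it.

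In Section 6 and Appendices A–C we normalize $W^0=0$ and $L_0=R=1$. This amounts to replacing $f$ by $x\mapsto f(W^0+Rx)/(L_0R)$, which preserves the ranks of updates. The Moreau envelope with parameter $\lambda>0$ is

$$h(y)=\min_x\Big\{f(x)+\frac1{2\lambda}\|x-y\|^2\Big\}.$$

## 6 Shift-LoRA Framework

The method has one input, an integer $S\ge1$. The other parameters are

$$\begin{gathered}
\Lambda=1+\log(3S^2),\qquad J=\lceil S^{2/3}\Lambda\rceil,\qquad K=\lceil S/J\rceil,\\
\rho=\frac1S,\qquad \lambda=\frac{\rho}{J},\qquad \sigma^2=\frac1{24\,dK\Lambda S^3}.
\end{gathered}\tag{1}$$

### 6.1 Sketched Updates

**Definition 2 (Deflated left sketch).** Let $D_q$ be a best approximation of $D\in\mathbb R^{m\times n}$ of rank at most $q$. Let $B\in\mathbb R^{m\times q}$ be a fresh standard Gaussian matrix. We define

$$\mathcal S_q(D)=D_q+\frac1qBB^\top(D-D_q).$$

This matrix has mean $D$ and rank at most $2q$. The Gaussian sketch is the one used in Flora (Hao et al., 2024). Adding an unbiased sketch of the residual to a biased approximation is the induced-compressor construction of Horváth and Richtárik (2021). Here it ensures that the error is dominated, in the convex order, by isotropic noise.

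### 6.2 The Local Procedure

Algorithm 1 estimates $\nabla h(y)$. It runs the weighted subgradient method of Lacoste-Julien et al. (2012) on the proximal problem and sketches every increment.

> **Algorithm 1: Local$(y)$**
>
> 1. Move the weights to $w_1=y$ using $\lceil\min\{m,n\}/r\rceil$ links. Set $\bar g_0=0$.
> 2. For $k=1,\dots,K$:
>    - Obtain $g_k=g(w_k)$ and set $\bar g_k=\bar g_{k-1}+\frac2{k+1}(g_k-\bar g_{k-1})$.
>    - If $k<K$, let $q_k=\lceil 8\lambda/(k\sigma)\rceil$. Using $\lceil2q_k/r\rceil$ links, move the weights to $w_{k+1}=w_k+\mathcal S_{q_k}\big(-\lambda(\bar g_k-\bar g_{k-1})\big)$.
> 3. Return $\bar g_K$.

With the parameters (1), one call takes $\mathcal O(N+K)$ links. Performing its $K$ steps exactly could take $NK$ links.

### 6.3 Fixed Shifts and the Outer Loop

The damage caused by isotropic noise is governed by $\operatorname{tr}\nabla^2h$. This trace can reach $d/\lambda$ near a kink of $f$, and an optimization method tends to approach such kinks. We therefore draw $J$ Gaussian shifts $\zeta_1,\dots,\zeta_J$ once and minimize

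$$\Phi(x)=\frac1J\sum_{j=1}^Jh_j(x),\qquad h_j(x)=h(x+\zeta_j).$$

Averaging over the shifts reduces the relevant trace by a factor of order $J/\Lambda$. This holds simultaneously for all $x\in\mathcal B$, so the iterates may depend on the shifts.

Because the shifts are fixed, $\Phi$ is a finite sum and variance reduction applies. We use MiG (Zhou et al., 2018), a simplification of Katyusha (Allen-Zhu, 2017).

> **Algorithm 2: Shift-LoRA**
>
> 1. Draw independent copies $\zeta_1,\dots,\zeta_J$ of $\rho\Gamma/\sqrt d$. Set $x=\tilde x^0=0$.
> 2. For $s=1,\dots,S$:
>    - Set $\theta=2/(s+3)$ and $\gamma=\lambda/(9\theta)$.
>    - Compute $v_j=\mathrm{Local}(\tilde x^{s-1}+\zeta_j)$ for all $j$, and their mean $\bar v$.
>    - For $i=1,\dots,J$:
>      - Set $y=\theta x+(1-\theta)\tilde x^{s-1}$ and draw $j$ uniformly from $\{1,\dots,J\}$.
>      - Set $G=\mathrm{Local}(y+\zeta_j)-v_j+\bar v$.
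>      - Update $x\leftarrow\Pi_{\mathcal B}(x-\gamma G)$ and set $y_i^+=\theta x+(1-\theta)\tilde x^{s-1}$.
>    - Set $\tilde x^s=\frac1J\sum_iy_i^+$.
> 3. Move the weights to $\tilde x^S$ using $\lceil\min\{m,n\}/r\rceil$ links.

The variables $x,y,\tilde x^s$ belong to the optimizer. The weights change only inside Local and in the final step.

Inner subgradient loops within accelerated methods appear in gradient sliding (Lan, 2016) and in Asi et al. (2021). Alternating exact and unbiased compressed model updates is the mechanism of MARINA-P (see Sokolov and Richtárik, 2024).

## 7 Convergence Results

**Assumption 1 (Convexity).** The function $f$ is convex and has a minimizer $W^*$ with $\|W^*-W^0\|\le R$. We write $f^*=f(W^*)$.

**Assumption 2 (Bounded stochastic subgradients).** Conditionally on the past, each oracle answer satisfies $\mathbb E[g(W)]\in\partial f(W)$ and $\|g(W)\|\le L_0$ almost surely.

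Assumption 2 implies that $f$ is $L_0$-Lipschitz. Our main result is proved in Appendices B and C.

**Theorem 1 (Non-smooth convex setting).** *Let Assumptions 1 and 2 hold. For all $m,n,r$ and every integer $S\ge1$, Shift-LoRA is a rank-$r$ chain with*

$$T\le 6S^2+472\,NS^{5/3}\big(1+\log(3S^2)\big)
\qquad\text{and}\qquad
\mathbb E\big[f(W^T)-f^*\big]\le\frac{72L_0R}{S}.$$

*In particular, if $\kappa=L_0R/\varepsilon\ge1$, it reaches accuracy $\varepsilon$ with*

$$T=\mathcal O\big(\kappa^2+N\kappa^{5/3}\log(e\kappa)\big).$$

Under these assumptions, $\Omega(\kappa^2)$ oracle calls are necessary in every dimension, even without a rank constraint (Nemirovski and Yudin, 1983). This gives the following consequence.

**Corollary 1.** *Whenever $N\log(e\kappa)\le\kappa^{1/3}$ and $\kappa\ge2$, the minimax chain length is $\Theta(\kappa^2)$, with absolute constants. It has the same order as the oracle complexity of full fine-tuning.*

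**Remark 1 (Federated learning).** Suppose that $f$ is an average of client losses and that clients send uncompressed subgradients. The server then needs to broadcast only $B^t$ and $A^t$, which is $r(m+n)$ numbers per round. In this setting, Theorem 1 removes the server-side compression factor from the leading term of the round complexity.

We next show what the rank constraint must cost. The proof is in Appendix D.

**Theorem 2 (Lower bounds).** *There is an absolute constant $c>0$ with the following property. For every integer $P\ge1$ there is $n_0(P)$ such that, if*

$$m=n\ge n_0(P),\qquad r\le\frac n{5000},\qquad T\le P\Big\lfloor\frac n{5000\,r}\Big\rfloor,$$

*then both statements below hold for all $L_0,L,R>0$ and every rank-$r$ chain of length $T$. The chain may be randomized and may observe exact values and gradients.*

1. *There is a differentiable $L_0$-Lipschitz function satisfying Assumption 1 for which $\mathbb E[f(W^T)-f^*]\ge cL_0R/P$.*
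2. *There is an $L$-smooth quadratic satisfying Assumption 1 for which $\mathbb E[f(W^T)-f^*]\ge cLR^2/P^2$.*

Taking $P$ proportional to $\kappa$, or to $\sqrt{LR^2/\varepsilon}$, gives the lower bounds in Table 1. The smooth bound is attained by splitting each step of Nesterov's method into $\lceil n/r\rceil$ links.

The closest lower bounds concern unrestricted matrix-vector queries (Simchowitz et al., 2018; Dereziński et al., 2026) and estimation with Kronecker-structured queries (Meyer et al., 2025). In our model the queries can have full rank, and only their successive differences are restricted.

**Remark 2 (Limitations).** The optimal exponent of $\kappa$ in the rank-dependent term lies between $1$ and $5/3$, and we do not determine it. Shift-LoRA uses full subgradients, truncated singular value decompositions and $\mathcal O(J)$ stored matrices. Some of its links have two data-dependent factors. Theorem 1 concerns the number of links and oracle calls, and we make no claim about memory savings or practical speed.

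# APPENDIX

## A Basic Facts and Useful Inequalities

**Moreau envelope.** If $f$ is convex and $1$-Lipschitz, then so is $h$. Moreover, $\nabla h$ is $1/\lambda$-Lipschitz and $f-\lambda/2\le h\le f$.

**Affine minorants.** If an affine function $\ell$ with gradient $p$ lies below $h$, then for every $v$,

$$\ell(v)+\frac\lambda2\|p-\nabla h(v)\|^2\le h(v).\tag{2}$$

To see this, take a gradient step with stepsize $\lambda$ on the nonnegative function $h-\ell$.

**Gaussian concentration** (Wainwright, 2019). If $F$ is an $a$-Lipschitz function of a standard Gaussian vector, then for $t\ge0$,

$$\mathbb Ee^{t(F-\mathbb EF)}\le e^{t^2a^2/2},\qquad \mathbb P(F>\mathbb EF+at)\le e^{-t^2/2}.\tag{3}$$

**Gaussian matrices** (Halko et al., 2011; Wainwright, 2019). If $G\in\mathbb R^{m\times q}$ is standard Gaussian and $E$ is fixed, then

$$\mathbb E\|G^\top E\|_{\rm op}\le\|E\|+\sqrt q\,\|E\|_{\rm op}.\tag{4}$$

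For $T\le d$, the singular values of a standard Gaussian $d\times T$ matrix lie within $\sqrt T+t$ of $\sqrt d$ with probability at least $1-2e^{-t^2/2}$.

**Nets.** The unit ball and the unit sphere of $\mathbb R^p$ have $\nu$-nets of size at most $(1+2/\nu)^p$.

**Semicircle law** (Anderson et al., 2010). Let $\mathsf G$ be a $d\times d$ GOE matrix, with off-diagonal variance $1/d$ and diagonal variance $2/d$. As $d\to\infty$, we have $\|\mathsf G\|_{\rm op}\to2$ in probability. By orthogonal invariance, the spectral measure of a deterministic unit vector $b$ converges to the semicircle law. Hence, for fixed $\mu\in(0,1)$ and $H=(\mu+1/\mu)I-\mathsf G$,

$$\langle b,H^{-1}b\rangle\to\mu,\qquad \|H^{-1}b\|^2\to\frac{\mu^2}{1-\mu^2}\qquad\text{in probability}.\tag{5}$$

**Sign patterns** (Warren, 1968; see Alon, 1995). Any $d$ polynomials of degree at most two in $p\le d$ real variables realize at most $(16ed/p)^p$ sign patterns in $\{-,0,+\}^d$.

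## B Analysis of the Sketching Error

Let $\chi\ge2$ be a random variable with $\mathbb P(\chi>2+t)=e^{-t^2/2}$ for $t\ge0$. Then $\mathbb E\chi^2=6+4\sqrt{\pi/2}\le12$. We take $\chi$ and its independent copies $\chi_k$ to be independent of all other variables.

**Lemma 1 (One sketch).** *If $\|D\|\le q\sigma/2$, then every convex Lipschitz function $\phi$ satisfies*

$$\mathbb E\phi\big(\mathcal S_q(D)-D\big)\le\mathbb E\phi(\sigma\chi\Gamma).$$

*Proof.* Put $a=q\sigma/2$ and $E=D-D_q$. Then $\|E\|\le a$ and $\|E\|_{\rm op}\le a/\sqrt q$. The sketching error is $(q^{-1}BB^\top-I)E$.

We first apply the standard Gaussian decoupling argument. Let $B'$ be an independent copy of $B$. The matrices $G=(B+B')/\sqrt2$ and $G'=(B-B')/\sqrt2$ are independent and standard Gaussian, and

$$BB^\top-B'B'^\top=GG'^\top+G'G^\top.$$

Jensen's inequality in $B'$, followed by convexity and symmetry, gives

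$$\mathbb E\phi\big(\mathcal S_q(D)-D\big)\le\mathbb E\phi\Big(\frac1q(GG'^\top+G'G^\top)E\Big)\le\mathbb E\phi\Big(\frac2qGG'^\top E\Big).$$

Condition on $X=G'^\top E$. The rows of $GX$ are independent Gaussian vectors with covariance $X^\top X\preceq\|X\|_{\rm op}^2I$. Add independent Gaussian rows with the missing covariance. By Jensen's inequality, the last expectation is at most $\mathbb E\phi(\frac2q\|X\|_{\rm op}\Gamma)$.

By (4), $\mathbb E\|X\|_{\rm op}\le2a$. Also, $\|X\|_{\rm op}$ is $a$-Lipschitz in $G'$, so (3) shows that it is stochastically dominated by $a\chi$. The function $t\mapsto\mathbb E\phi(t\Gamma)$ is even and convex, hence nondecreasing on $[0,\infty)$. The claim follows because $2a/q=\sigma$. ∎

In a call to Local$(y)$, write

$$w_k=y-\lambda\bar g_{k-1}+M_k.\tag{6}$$

Here $M_1=0$, and $M_{k+1}-M_k$ is the error of the $k$th sketch. Thus $(M_k)$ is a martingale. Define

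$$V=\sigma^2\sum_{k=1}^K\chi_k^2,\qquad \psi(u)=\mathbb Eh\big(u+\sqrt V\,\Gamma\big)-h(u).$$

The function $\psi$ is deterministic, nonnegative and $2$-Lipschitz.

**Lemma 2 (Accumulated error).** *For fixed $y$ and $u$, we have $\mathbb Eh(u+M_K)\le h(u)+\psi(u)$.*

*Proof.* Since $\|g_k\|\le1$ and $\|\bar g_{k-1}\|\le1$, the matrix sketched at step $k$ has norm at most $4\lambda/k\le q_k\sigma/2$. So Lemma 1 applies at each step, conditionally on the past.

Let $Z_1,\dots,Z_K$ be independent copies of $\sigma\chi\Gamma$. The functions

$$\phi_k(x)=\mathbb Eh(u+x+Z_k+\dots+Z_K)$$

are convex and Lipschitz. Lemma 1 gives $\mathbb E\phi_{k+1}(M_{k+1})\le\mathbb E\phi_k(M_k)$ for $k<K$. Therefore

$$\mathbb Eh(u+M_K)\le\mathbb E\phi_K(M_K)\le\phi_1(0)=h(u)+\psi(u),$$

where the first inequality is Jensen's. ∎

## C Proofs for Shift-LoRA

### C.1 Analysis of the Local Procedure

The next lemma is a stochastic inexact-oracle inequality in the spirit of Devolder et al. (2014). Its proof shifts the comparison point by the *final* sketching error. This cancels all past sketching errors, and the future ones have conditional mean zero.

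**Lemma 3.** *For fixed $y$ and $u$, the output $\hat g=\mathrm{Local}(y)$ satisfies*

$$h(y)+\langle\mathbb E\hat g,u-y\rangle+\frac\lambda4\mathbb E\|\hat g-\nabla h(u)\|^2\le h(u)+4\psi(u)+\frac{9\lambda}K.$$

*Proof.* Let $A_k=k(k+1)/2$ and $\omega_k=k/A_K$, so that $\hat g=\sum_k\omega_kg_k$. Let $\mathcal F_k$ be the history just before $g_k$ is returned. Put

$$\tilde g_k=\mathbb E[g_k\mid\mathcal F_k]\in\partial f(w_k),\qquad \tilde g=\sum_k\omega_k\tilde g_k,\qquad M=M_K.$$

Orthogonality of martingale differences gives

$$\mathbb E\hat g=\mathbb E\tilde g,\qquad \mathbb E\|\hat g-\tilde g\|^2\le\sum_k\omega_k^2\le\frac2K.\tag{7}$$

**An affine minorant.** For every realization, the function

$$\ell(v)=\sum_k\omega_k\big[f(w_k)+\langle\tilde g_k,v-w_k\rangle\big]$$

lies below $f$. Taking Moreau envelopes gives $\ell-\frac\lambda2\|\tilde g\|^2\le h$.

Write $p=\nabla h(u)$ and $p'=\nabla h(u+M)$. Inequality (2) at $v=u+M$ and Lemma 2 yield

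$$\mathbb E\ell(u+M)+\frac\lambda2\mathbb E\big[\|\tilde g-p'\|^2-\|\tilde g\|^2\big]\le h(u)+\psi(u).\tag{8}$$

**A lower bound on the minorant.** By (6),

$$u+M-w_k=(u-y)+\lambda\bar g_{k-1}+(M-M_k).$$

Both $\tilde g_k$ and $\bar g_{k-1}$ are $\mathcal F_k$-measurable, and $\mathbb E[M-M_k\mid\mathcal F_k]=0$. Hence

$$\mathbb E\langle\tilde g_k,u+M-w_k\rangle=\mathbb E\langle g_k,\,u-y+\lambda\bar g_{k-1}\rangle.$$

Jensen's inequality and the definition of $h$ give

$$\mathbb Ef(w_k)\ge f(y-\lambda\mathbb E\bar g_{k-1})\ge h(y)-\frac\lambda2\mathbb E\|\bar g_{k-1}\|^2.$$

Expanding the recursion for $\bar g_k$, we obtain the identity

$$k\Big[\langle g_k,\bar g_{k-1}\rangle-\frac12\|\bar g_{k-1}\|^2\Big]=\frac{A_k}2\|\bar g_k\|^2-\frac{A_{k-1}}2\|\bar g_{k-1}\|^2-\frac k{k+1}\|g_k-\bar g_{k-1}\|^2.$$

The last squared norm is at most $4$. Summing over $k$ and combining the last three displays gives

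$$\mathbb E\ell(u+M)\ge h(y)+\langle\mathbb E\hat g,u-y\rangle+\frac\lambda2\mathbb E\|\hat g\|^2-\frac{8\lambda}K.\tag{9}$$

**The quadratic terms.** Since $p$ is deterministic, (7) implies

$$\mathbb E\big[\|\hat g\|^2-\|\tilde g\|^2\big]=\mathbb E\big[\|\hat g-p\|^2-\|\tilde g-p\|^2\big].$$

By Young's inequality,

$$\begin{aligned}
\|\tilde g-p'\|^2-\|\tilde g-p\|^2&\ge-\tfrac14\|\tilde g-p\|^2-3\|p-p'\|^2\\
&\ge-\tfrac12\|\hat g-p\|^2-\tfrac12\|\hat g-\tilde g\|^2-3\|p-p'\|^2.
\end{aligned}$$

Now apply (2) at $u+M$ to the tangent plane of $h$ at $u$. Since $\mathbb EM=0$, Lemma 2 gives $\frac\lambda2\mathbb E\|p-p'\|^2\le\psi(u)$. Together with (7), these estimates show that

$$\frac\lambda2\mathbb E\big[\|\hat g\|^2-\|\tilde g\|^2+\|\tilde g-p'\|^2\big]\ge\frac\lambda4\mathbb E\|\hat g-p\|^2-\frac\lambda{2K}-3\psi(u).$$

Substituting this bound and (9) into (8) proves the lemma. ∎

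### C.2 Analysis of the Fixed Shifts

**Lemma 4 (Exponential moment of the Hessian trace).** *Let $0<\lambda\le\rho$. Let $\phi\in C^2(\mathbb R^d)$ satisfy $\|\nabla\phi\|\le1$ and $0\preceq\nabla^2\phi\preceq I/\lambda$. For $\zeta\sim\mathcal N(0,\rho^2I/d)$,*

$$\mathbb E\exp\Big(\frac\lambda4\operatorname{tr}\nabla^2\phi(\zeta)\Big)\le\exp\Big(\frac{d\lambda}\rho\Big).$$

*Proof.* Let $\pi$ be the density of $\zeta$. The map $z\mapsto z+\lambda\nabla\phi(z)$ is strongly monotone and is a diffeomorphism of $\mathbb R^d$. Changing variables gives

$$\int\pi\big(z+\lambda\nabla\phi(z)\big)\det\big(I+\lambda\nabla^2\phi(z)\big)\,dz=1.$$

Since $\log(1+t)\ge t/2$ on $[0,1]$, the determinant is at least $\exp(\frac\lambda2\operatorname{tr}\nabla^2\phi(z))$. Also,

$$\pi\big(z+\lambda\nabla\phi(z)\big)\ge\pi(z)e^{-U(z)},\qquad U(z)=\frac d{\rho^2}\Big(\lambda\|z\|+\frac{\lambda^2}2\Big).$$

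Thus $\mathbb E\exp\big(\frac\lambda2\operatorname{tr}\nabla^2\phi(\zeta)-U(\zeta)\big)\le1$. By Cauchy–Schwarz, the expectation in the lemma is at most $(\mathbb Ee^{U(\zeta)})^{1/2}$. Finally, (3) and $\mathbb E\|\zeta\|\le\rho$ give

$$\mathbb Ee^{U(\zeta)}\le\exp\Big(\frac{d\lambda}\rho+\frac{d\lambda^2}{\rho^2}\Big)\le\exp\Big(\frac{2d\lambda}\rho\Big).\qquad∎$$

**Lemma 5 (Uniform bound).** *With the parameters (1), the random variable*

$$\Psi=\sup_{x\in\mathcal B}\frac1J\sum_{j=1}^J\psi(x+\zeta_j)$$

*satisfies $\mathbb E\Psi\le3/S^2$.*

*Proof.* For $t>0$, let $h^{(t)}(x)=\mathbb Eh(x+\sqrt t\,\Gamma)$. Every translate of $h^{(t)}$ satisfies the hypotheses of Lemma 4. The heat equation gives

$$\psi(x)=\frac12\int_0^\infty\mathbb P(V>t)\operatorname{tr}\nabla^2h^{(t)}(x)\,dt.$$

Put $\bar V=\mathbb EV\le12K\sigma^2$. The function $t\mapsto\mathbb P(V>t)/\bar V$ is a probability density. For each fixed $x$, Jensen's inequality and Lemma 4 therefore imply

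$$\mathbb E\exp\Big(\frac\lambda{2\bar V}\psi(x+\zeta_j)\Big)\le e^{d\lambda/\rho}=e^{d/J}.$$

Let $\mathcal X$ be an $S^{-2}$-net of $\mathcal B$ of size at most $(3S^2)^d$. Using independence of the shifts and bounding a maximum of exponentials by their sum, we get

$$\mathbb E\max_{x\in\mathcal X}\frac\lambda{2\bar V}\sum_j\psi(x+\zeta_j)\le\log\big(|\mathcal X|e^d\big)\le d\Lambda.$$

Since $\psi$ is $2$-Lipschitz and $\lambda J=1/S$,

$$\mathbb E\Psi\le\frac{2d\bar V\Lambda}{\lambda J}+\frac2{S^2}\le24\,dK\sigma^2\Lambda S+\frac2{S^2}=\frac3{S^2}.\qquad∎$$

### C.3 Proof of Theorem 1

We condition on the shifts until stated otherwise, and put $\delta=4\Psi+9\lambda/K$. All points $x,y,y_i^+,\tilde x^s$ in Algorithm 2 lie in $\mathcal B$.

Suppose that $y,u\in\mathcal B$ are determined before a uniform index $j$ is drawn, and let $\hat g=\mathrm{Local}(y+\zeta_j)$. Apply Lemma 3 to $y+\zeta_j$ and $u+\zeta_j$, then average over $j$. Conditionally on the past,

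$$\Phi(y)+\langle\mathbb E\hat g,u-y\rangle+\frac\lambda4\mathbb E\|\hat g-\nabla h_j(u)\|^2\le\Phi(u)+\delta.\tag{10}$$

Taking $u=y$ gives

$$\mathbb E\|\hat g-\nabla h_j(y)\|^2\le4\delta/\lambda.\tag{11}$$

**One step.** We adapt the analysis of Zhou et al. (2018) to (10). Let $x^*$ minimize $\Phi$ on $\mathcal B$. Consider a step $x\to x^+$ in stage $s$, and write

$$\tilde x=\tilde x^{s-1},\qquad y^+=y+\theta(x^+-x),\qquad E=G-\nabla\Phi(y).$$

Smoothness of $\Phi$ and Young's inequality give

$$\Phi(y^+)\le\Phi(y)+\theta\langle G,x^+-x\rangle+\frac\lambda{16}\|E\|^2+\frac{9\theta^2}{2\lambda}\|x^+-x\|^2.$$

The optimality condition for the projection is

$$2\gamma\langle G,x^+-x^*\rangle\le\|x-x^*\|^2-\|x^+-x^*\|^2-\|x^+-x\|^2.$$

Since $\gamma=\lambda/(9\theta)$, it follows that

$$\Phi(y^+)\le\Phi(y)+\theta\langle G,x^*-x\rangle+\frac\lambda{16}\|E\|^2+\frac{9\theta^2}{2\lambda}\big(\|x-x^*\|^2-\|x^+-x^*\|^2\big).\tag{12}$$

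Condition on everything before $j$ is drawn. Then $\mathbb EG=\mathbb E\hat g$, and

$$\theta(x^*-x)=\theta(x^*-y)+(1-\theta)(\tilde x-y).$$

Use (10) at $u=x^*$ with weight $\theta$, and at $u=\tilde x$ with weight $1-\theta\ge1/2$. This gives

$$\Phi(y)+\theta\langle\mathbb EG,x^*-x\rangle\le\theta\Phi(x^*)+(1-\theta)\Phi(\tilde x)+\delta-\frac\lambda8\mathbb E\|\hat g-\nabla h_j(\tilde x)\|^2.\tag{13}$$

By the bias–variance decomposition and (11),

$$\begin{aligned}
\mathbb E\|E\|^2&\le\mathbb E\|\hat g-v_j\|^2+\frac{4\delta}\lambda\\
&\le2\,\mathbb E\|\hat g-\nabla h_j(\tilde x)\|^2+\frac2J\sum_{l=1}^J\|v_l-\nabla h_l(\tilde x)\|^2+\frac{4\delta}\lambda.
\end{aligned}$$

After multiplication by $\lambda/16$, the first term cancels the negative term in (13). By (11) at $\tilde x$, the second term has expectation at most $8\delta/\lambda$ over the calls producing the $v_l$.

Now take expectations in (12), keeping only the shifts fixed. The error terms add up to $\delta+\delta/2+\delta/4\le2\delta$, so

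$$\mathbb E\Phi(y^+)\le\theta\Phi(x^*)+(1-\theta)\mathbb E\Phi(\tilde x)+2\delta+\frac{9\theta^2}{2\lambda}\mathbb E\big[\|x-x^*\|^2-\|x^+-x^*\|^2\big].$$

**Summing over stages.** Let $\theta_s=2/(s+3)$ and $\Delta_s=\mathbb E\Phi(\tilde x^s)-\Phi(x^*)\ge0$. Let $D_s$ be the value of $\mathbb E\|x-x^*\|^2$ at the end of stage $s$. Averaging over the $J$ steps of a stage and using convexity gives

$$\Delta_s\le(1-\theta_s)\Delta_{s-1}+2\delta+\frac{9\theta_s^2}{2\lambda J}(D_{s-1}-D_s).$$

We have $(1-\theta_s)/\theta_s^2\le1/\theta_{s-1}^2$ and $\Delta_0,D_0\le1$. Dividing by $\theta_s^2$ and summing yields

$$\Delta_S\le\frac9{S^2}+\frac{18}{\lambda JS^2}+2S\delta\le\frac{27}S+2S\delta.$$

We now average over the shifts. Lemma 5 and $JK\ge S$ give $\mathbb E\delta\le21/S^2$, so $\mathbb E\Delta_S\le69/S$.

Let $\bar\zeta=\frac1J\sum_j\|\zeta_j\|$, which has mean at most $\rho$. Pointwise, $f-\lambda/2-\bar\zeta\le\Phi\le f+\bar\zeta$. Since $W^*\in\mathcal B$,

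$$\mathbb Ef(\tilde x^S)-f^*\le\frac{69}S+2\rho+\frac\lambda2\le\frac{72}S.$$

Undoing the normalization gives the stated error bound.

**Counting links.** One call to Local uses at most

$$2N+3K+\frac{16\lambda}{r\sigma}\sum_{k<K}\frac1k$$

links. The sum vanishes if $K=1$. If $K\ge2$, the sum is at most $\Lambda$, and $K\le2S/J$. In that case,

$$\frac\lambda{r\sigma}=\frac{N\sqrt{24K\Lambda S}}J\le\frac{NS\sqrt{48\Lambda}}{J^{3/2}}\le\frac{7N}\Lambda.$$

Each call therefore uses at most $114N+3K$ links. Every oracle answer used by Local is obtained at the end of a move of at least one link, as Definition 1 requires.

There are $2JS$ calls and one final move. Using $JK\le S+J$ and $J\le2S^{2/3}\Lambda$, we conclude that

$$T\le2JS(114N+3K)+2N\le6S^2+236NJS\le6S^2+472NS^{5/3}\Lambda.\qquad∎$$

## D Proofs for the Lower Bounds

We identify $\mathbb R^{n\times n}$ with $\mathbb R^d$, where $d=n^2$, and take $W^0=0$. The integer $P$ is fixed and $n\to\infty$. All $o(1)$ terms are uniform in $r$ and in the chain.

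The hard instance is a random quadratic. Each answer contains a fresh Gaussian matrix, and progress requires later iterates to reproduce combinations of these matrices. A block of $n/(5000r)$ links cannot reproduce the matrices received during that same block.

### D.1 Distance from a Subspace plus Low-Rank Matrices

The following argument counts sign patterns, as in Alon et al. (1985).

**Lemma 6.** *Let $\mathcal U\subset\mathbb R^{n\times n}$ be a fixed subspace of dimension at most $d/10000$. Let $\xi_1,\dots,\xi_\tau$ be independent $\mathcal N(0,I/d)$ vectors, with $\tau\le n$. With probability $1-o(1)$, uniformly in $\mathcal U$ and $\tau$,*

$$\Big\|\sum_sa_s\xi_s-u-D\Big\|\ge\frac{\|a\|}{10}$$

*for all $a\in\mathbb R^\tau$, all $u\in\mathcal U$ and all $D$ of rank at most $n/5000$.*

*Proof.* Let $\mathcal C$ be the cone of all matrices $u+D$. After factoring $D$, their entries are quadratic polynomials in at most $d/10000+2n^2/5000=d/2000$ variables. So $\mathcal C$ has at most $(32000e)^{d/2000}\le e^{d/100}$ sign patterns.

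Fix a pattern and a unit vector $a$, and put $\xi=\sum_sa_s\xi_s\sim\mathcal N(0,I/d)$. Call a coordinate *opposed* if its magnitude is at least $1/(2\sqrt d)$ and its sign is opposite to that of the pattern. Here a zero in the pattern counts as positive.

Coordinates are opposed independently, each with probability greater than $0.3$. By Hoeffding's inequality, at least $d/5$ of them are opposed, except with probability $e^{-d/50}$. In that case, every matrix with this pattern is at distance at least $1/\sqrt{20}$ from $\xi$.

Take a union bound over the patterns and over a $1/20$-net of the unit sphere of $\mathbb R^\tau$. The failure probability is at most $41^ne^{-d/100}=o(1)$. With probability $1-o(1)$, the map $a\mapsto\sum_sa_s\xi_s$ also has norm at most $2$. Its distance from $\mathcal C$ is then at least $1/\sqrt{20}-1/10>1/10$ for every unit $a$. Homogeneity finishes the proof. ∎

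### D.2 Proof of Theorem 2

Let $\tau=\lfloor n/(5000r)\rfloor$. By appending zero links, we may assume that $T=P\tau$. Note that $T/d\le P/n\to0$.

**The instance.** Put $p=160000P$, $\mu=1-1/p$ and $\vartheta=\mu+1/\mu>2$. Fix a unit vector $b$, let $\mathsf G$ be a GOE matrix, and define

$$Q(x)=\langle x,Hx\rangle-2\langle b,x\rangle+1,\qquad H=\vartheta I-\mathsf G.$$

By (5), with probability $1-o(1)$,

$$0\prec H\preceq5I,\qquad 0<\min Q\le\frac2p,\qquad \|H^{-1}b\|\le\sqrt p.\tag{14}$$

On this event, $Q$ is convex and $10$-smooth. The function

$$\sqrt{Q(x)}=\big(\|H^{1/2}(x-H^{-1}b)\|^2+\min Q\big)^{1/2}$$

is convex, differentiable and $3$-Lipschitz.

The values and gradients of both functions at $x$ are determined by $x$ and $\mathsf Gx$. Where $Q(x)\le0$, we let the oracle for $\sqrt Q$ return zero. We will show that every deterministic chain observing the products $\mathsf GW^t$ satisfies

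$$Q(W^T)\ge\frac8p\qquad\text{with probability }1-o(1).\tag{15}$$

**Gaussian conditioning.** Define subspaces $V_0=\{0\}\subset V_1\subset\dots\subset V_T$ as follows. Obtain $V_t$ by adjoining $W^t-W^{t-1}$ to $V_{t-1}$. If that matrix already lies in $V_{t-1}$, adjoin instead the first standard basis matrix outside $V_{t-1}$. Then $\dim V_t=t$, we have $W^t\in V_t$, and each adjoined matrix has rank at most $r$.

Let $u_1,\dots,u_T$ be the resulting Gram–Schmidt basis, and let $\Pi_t$ project onto $V_t$. At step $t$ we reveal $\mathsf Gu_t$. The revealed products determine the oracle answers and the next vector $u_{t+1}$.

Given the first $t-1$ products, the compression of $\mathsf G$ to $V_{t-1}^\perp$ is a GOE matrix with the original entry variances. This is the conditioning used by Simchowitz et al. (2018). It follows by induction from orthogonal invariance and the independence of the first row of a GOE matrix from the remaining block. Consequently,

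$$(I-\Pi_{t-1})\mathsf Gu_t=\alpha_tu_t+z_t,$$

where, conditionally on the past, $\alpha_t\sim\mathcal N(0,2/d)$ and $z_t\sim\mathcal N(0,(I-\Pi_t)/d)$.

Let $c_{st}$, for $s\le t$, be auxiliary independent $\mathcal N(0,1/d)$ variables, and put

$$\xi_t=z_t+\sum_{s\le t}c_{st}u_s.$$

Each $\xi_t$ has law $\mathcal N(0,I/d)$ and is independent of everything generated in steps $1,\dots,t-1$.

The triangular matrix $(c_{st})$ is a conditional expectation of a full Gaussian $T\times T$ matrix. By Jensen's inequality and (4), its expected operator norm is at most $2\sqrt{T/d}$. Also, $\mathbb E\sum_t\langle b,\xi_t\rangle^2=T/d$.

Combine these estimates with the singular value bound in Appendix A and a union bound for the $\alpha_t$. We obtain a deterministic $\eta=o(1)$ such that, with probability $1-o(1)$,

$$\max_t|\alpha_t|\le\eta,\qquad \big\|\operatorname{Gram}(b,z_1,\dots,z_T)-I\big\|_{\rm op}\le\eta.\tag{16}$$

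**The objective as a squared distance.** Write $x=W^T=\sum_ta_tu_t$, and define

$$y_t=b+\sum_{s\le t}a_sz_s,\qquad y=y_T,\qquad \varrho=\|x-y\|,\qquad \beta=\sqrt{1+\|x\|^2}.$$

For $s<t$ we have $\langle u_t,\mathsf Gu_s\rangle=\langle u_t,z_s\rangle$. For $s\ge t$ we have $\langle u_t,z_s\rangle=0$. Hence

$$\langle x,\mathsf Gx\rangle=\sum_t\alpha_ta_t^2+2\langle x,y-b\rangle.$$

By (16), $\big|\|y\|^2-\beta^2\big|\le\eta\beta^2$. So for large $n$,

$$Q(x)\ge\varrho^2+(\vartheta-2-2\eta)\|x\|^2-\eta\ge\varrho^2-\eta.\tag{17}$$

Since $\|x+y\|\le3\beta$, we also have

$$1\le\|y\|^2-\|x\|^2+\eta\beta^2\le3\beta\varrho+\eta\beta^2.\tag{18}$$

For $s>t$, the vector $z_s$ is orthogonal to $V_t$, so $\Pi_ty_t=\Pi_ty$. Using (16) and then (18),

$$\begin{aligned}
\operatorname{dist}(y_t,V_t)^2&=\|y_t\|^2-\|\Pi_ty\|^2\\
&\le1+\eta\beta^2+\|\Pi_tx\|^2-\|\Pi_ty\|^2\\
&\le6\beta\varrho+2\eta\beta^2.
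\end{aligned}\tag{19}$$

**Using the rank constraint.** Fix $t\in\{\tau,2\tau,\dots,P\tau\}$ and let $\mathcal I=\{t-\tau+1,\dots,t\}$. The subspace

$$\mathcal U=V_{t-\tau}+\operatorname{span}(b,z_1,\dots,z_{t-\tau})$$

has dimension at most $2T+1=o(d)$ and is independent of $(\xi_s)_{s\in\mathcal I}$.

Every element of $V_t$ is an element of $V_{t-\tau}$ plus a matrix of rank at most $\tau r\le n/5000$. Moreover, $y_{t-\tau}\in\mathcal U$, and $\xi_s-z_s\in V_t$ for $s\in\mathcal I$. Thus, for every $v\in V_t$, the difference $y_t-v$ has the form considered in Lemma 6.

That lemma is uniform in the coefficients, so it applies to the adaptively chosen $a_s$. With probability $1-o(1)$, simultaneously for all $P$ blocks,

$$\frac1{100}\sum_{s\in\mathcal I}a_s^2\le\operatorname{dist}(y_t,V_t)^2.$$

Sum over the blocks, apply (19) and add (18). This gives

$$\frac{\beta^2}{100}\le(P+1)\big(6\beta\varrho+2\eta\beta^2\big).$$

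For large $n$ we have $\eta\le1/(400(P+1))$. It follows that $\beta\le1200(P+1)\varrho$, and hence $\eta\beta^2\le3\beta\varrho$. Returning to (18),

$$1\le6\beta\varrho\le14400P\varrho^2.$$

By (17), $Q(x)\ge1/(20000P)=8/p$ for large $n$. This proves (15).

**Conclusion.** The failure probability in (15) is uniform over deterministic chains. So (15) also holds for randomized chains, by conditioning on their internal randomness.

For large $n$, averaging then yields a matrix $\mathsf G$ satisfying (14) for which $Q(W^T)\ge8/p$ with probability at least $1/2$ over the chain. We apply this separately to the oracles for $\sqrt Q$ and for $Q$:

- For $f=\sqrt Q$, the expected error is at least $\frac12\sqrt{2/p}$, with $L_0=3$ and $R=\sqrt p$.
- For $f=Q$, the expected error is at least $3/p$, with $L=10$ and $R=\sqrt p$.

Since $p=160000P$, these errors are at least $cL_0R/P$ and $cLR^2/P^2$ for an absolute constant $c>0$. Rescaling the argument and the values preserves ranks and gives the result for all $L_0$, $L$ and $R$. ∎
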